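\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}

\title{Limits of Restoration in Complementary Feature Domains: No Recoding Guarantees More Than the Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restricted learner can fail to use information that its representations contain. We determine how much of this loss a recoding can repair. Let the target depend on one unknown affine decision in each of several feature domains of dimension at least two. For every coalition and every learner built on finitely many threshold units, the best worst-case accuracy over all Borel recodings, into spaces of any finite dimension, equals the accuracy obtained when each unit is replaced by a parity of the decisions. A tensor product attains this value. For the conjunction of two half-plane decisions and an affine learner, the value is exactly $3/4$. Recoding the domains separately gains nothing. We also prove that restoration is all or nothing. If a fixed semialgebraic learner keeps a uniform advantage over chance on affine tasks after a recoding, then the recoding has an exact semialgebraic inverse on a nonmeager set. In particular, every fixed compensator leaves such learners at chance for all but countably many power recodings. Both results follow from a rigidity lemma for measurable kernels of finite rank that vanish on point--hyperplane incidences.
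\end{abstract}

\section{Introduction}
Two feature maps can carry the same information about a target and still be of very different use to a given classifier. Oladunni and Ganiyu-Adewumi study this effect in their theory of Complementary Feature Domains (CFD) \cite{cfd}. They record what each representation adds to each coalition of the others, show that a bijective recoding can change these contributions, and bound the change by a distance between the attainable decisions. In their examples, a loss is repaired either by applying the exact inverse or by enlarging the learner. Their bound is a sufficient condition for repair. It leaves open whether a repair of finite size exists, and whether anything short of an inverse can provide one.

The difficulty already appears in the simplest form of fusion. Suppose that each of two domains supports an affine decision. If the target is the exclusive-or of the decisions, then the tensor product of the domains makes every such task linearly separable. If the target is their conjunction, one might expect a richer feature map to do the same, at least approximately. The map must serve all tasks, but it may be discontinuous and have any finite number of coordinates.

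Earlier work gives partial answers. Predictive $\mathcal V$-information \cite{xu} and constrained comparison of experiments \cite{rooyen} describe what a given restricted family can use. Sign-rank measures the dimension needed to make a class linearly separable without error \cite{bendavid,forster}. Minsky and Papert showed that polynomial features of bounded degree fail for conjunctions \cite{minsky}, and Sherstov proved strong degree bounds \cite{sherstov}. Bun, Mande and Thaler obtained a quasipolynomial bound for arbitrary features \cite{bmt}. Bun and Juvekar recently proved that unbounded-error communication is not closed under intersection \cite{bunjuvekar}. Such bounds force one misclassified point, which need not cause an appreciable loss of utility. Kamath, Montasser and Srebro argued that approximate representation is the notion relevant to learning, and found lower bounds for accuracy much harder to obtain \cite{kamath}.

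Our main result is an exact formula for this problem on real domains. Let $V^*_\Phi(S)$ be the accuracy that a learner attains from coalition $S$ after a recoding $\Phi$. Let $V^\oplus(S)$ be the best accuracy it attains when each of its threshold units outputs a parity of the domain decisions in $S$. We prove
\begin{equation}
\sup_{\Phi}\ \inf_{\text{task, source}} V^*_\Phi(S)=V^\oplus(S),
\label{eq:main}
\end{equation}
where $\Phi$ ranges over all Borel maps into finite-dimensional spaces. The right side is a finite calculation. One source witnesses the upper bound for all coalitions at once, so the result controls the whole contribution system. Our second theorem is a converse to restoration by exact inversion: a uniform advantage over chance, however small, forces a local exact inverse to exist.

\section{Recoded Contribution Systems}
There are $m$ representations $D_i=(p_i,h_i)\in\R^q\times\R$, where $q\ge1$. Their joint value is a point $x=(p,h)$ of $X=\R^{mq}\times\R^m$. A \emph{task} is a point $\theta=(a,b)$ of $\Theta=\R^{mq}\times\R^m$. With $a\star p=(\langle a_i,p_i\rangle)_{i\le m}$, its scores and decisions are
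\begin{equation}
t(x,\theta)=h-a\star p-b,\qquad \sigma_i=\sgn t_i(x,\theta).
\end{equation}
Let $\pi$ be a law on $\{\pm1\}^m\times\{\pm1\}$. A \emph{source of type} $(\theta,\pi)$ is a finitely supported law of $(D,Y)$ under which no score vanishes and $(\sigma,Y)$ has law $\pi$.

A \emph{recoding} $\Phi$ assigns to each $S\subseteq[m]$ a Borel map $\phi_S$ from the values of $D_S$ into a Euclidean space. It is \emph{componentwise} if $\phi_S(D_S)=(\phi_i(D_i))_{i\in S}$. A \emph{learner} consists of an integer $k\ge1$ and a nonempty set $\cG$ of combiners $c:\{\pm1\}^k\to\{\pm1\}$. Its rules are $c(T_1,\dots,T_k)$, where the unit $T_j$ equals $1$ if a chosen affine function of $\phi_S(D_S)$ is positive, and $-1$ otherwise. The affine learner has $k=1$ and the identity combiner. Oblique decision trees and threshold networks of fixed size are also covered.

Following \cite{cfd}, $V^*_\Phi(S)$ is the largest accuracy of such a rule, and
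\begin{equation}
\Delta^*_\Phi(i\mid S)=V^*_\Phi(S\cup\{i\})-V^*_\Phi(S)
\end{equation}
is the contribution of $i$ in context $S$. The rule may depend on the task and the source. The recoding may not.

A \emph{signed parity} on $S$ is a function $\pm\prod_{i\in J}\sigma_i$ with $J\subseteq S$, constants included. Define
\begin{equation}
V^\oplus_\pi(S)=\max_{c\in\cG,\ \chi_1,\dots,\chi_k}\ \Pr\nolimits_\pi[Y=c(\chi_1,\dots,\chi_k)],
\end{equation}
where the $\chi_j$ are signed parities on $S$. Let $V^{(1)}_\pi(S)$ be the same maximum restricted to $|J|\le1$.

A property holds \emph{generically} if it holds outside a meager set. Open sets that we choose are always nonempty. We use the following facts about Euclidean spaces \cite{kechris}.
\begin{itemize}
\item A nonmeager set with the Baire property is comeager in some open set. A Baire measurable map has a continuous restriction to a comeager set. Preimages of meager sets under continuous open maps are meager.
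\item A subset of a product that has the Baire property is meager exactly when its generic section is meager (Kuratowski--Ulam).
\item For a Borel subset of a product, the set of points with a nonmeager section is Borel (Montgomery--Novikov).
\item The projection of a Borel set has the Baire property, and there is a Baire measurable choice of one point from each nonempty section (Jankov--von Neumann).
\end{itemize}

\section{Rigidity Under Measurable Recoding}
A \emph{flag} is a pair $(x,\theta)$ with $t(x,\theta)=0$, so that $x$ lies on all $m$ decision boundaries. Write
\begin{equation}
\theta_x(a)=(a,\,h-a\star p),\qquad x_\theta(p)=(p,\,a\star p+b).
\end{equation}
The space $\cI$ of flags has two polynomial coordinate systems, $(x,a)$ and $(\theta,p)$. Genericity of flags refers to the topology of $\cI$.

A continuous score that changes sign across a boundary must vanish on it. The first lemma shows that all such vanishing comes from rational functions, even when the features have no regularity.

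\begin{lemma}[Rigidity]\label{lem:rigid}
Let $u:X\to\R^N$ and $v:\Theta\to\R^N$ be Baire measurable, with $\langle u(x),v(\theta)\rangle=0$ for generic flags in an open set $\Omega_0\subseteq\cI$. Then there are symmetric matrices $F(x)$ and $G(\theta)$ of rational functions such that $FG=0$ identically on $\cI$, and $Fu=u$ and $Gv=v$ for generic flags in some open $\Omega\subseteq\Omega_0$.
\end{lemma}

\begin{proof}
We may take $u$ and $v$ to be Borel.

\emph{Step 1: a maximal pair.} Consider triples $(\Omega,F,G)$ in which $\Omega\subseteq\Omega_0$ is open, $F(x)$ and $G(\theta)$ are Borel families of orthogonal projections of constant ranks, and generically on $\Omega$,
\[
Fu=u,\qquad Gv=v,\qquad FG=0 .
\]
The projections onto the spans of $u$ and $v$ give such a triple, after passing to an open set where their ranks are generically constant and redefining them elsewhere. Choose a triple with the largest sum of ranks. It remains maximal whenever we shrink $\Omega$.

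We claim that, for generic $(x,a^1,\dots,a^N)$ with all flags $(x,\theta_x(a^j))$ in $\Omega$,
\begin{equation}
\ran F(x)=\ker\sum_{j=1}^N G(\theta_x(a^j)).
\label{eq:spanF}
\end{equation}
Let $E_l$ be the sum of the first $l$ ranges of these projections $G$, with $E_0=0$. Generically $E_l\subseteq\ker F(x)$. If \eqref{eq:spanF} fails, then $E_{l+1}=E_l\ne\ker F(x)$ for some $l<N$. Suppose this occurs on a nonmeager set. We may fix $l$ and $\dim E_l$. By Kuratowski--Ulam we may also fix all slopes except $a^{l+1}$, keeping a nonmeager set of pairs $(x,a^{l+1})$. The projection $F'(x)$ onto $E_l^\perp$ then has a strictly larger range than $F(x)$, and $F'G=0$ on this nonmeager set of flags. This contradicts maximality. Symmetrically, for generic tuples whose flags lie in $\Omega$,
\begin{equation}
\ran G(\theta)=\ker\sum_{j=1}^N F(x_\theta(p^j)).
\label{eq:spanG}
\end{equation}

Near a positive semidefinite matrix $A_0$, the spectral projection $\Pi(A)$ for the eigenvalues close to zero is a smooth function of the symmetric matrix $A$. It is the projection onto $\ker A$ when $A$ has the same rank as $A_0$. Hence \eqref{eq:spanF} and \eqref{eq:spanG} express each family locally as a smooth function of values of the other.

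\emph{Step 2: continuity.} Let $F$ have a continuous restriction to the comeager set $X_0$. From a point $x$ and parameters $\tau=(a^j,p^{jl})_{j,l\le N}$, form the tasks $\theta_x(a^j)$ and then the points
\[
x_{jl}(x,\tau)=\bigl(p^{jl},\ h+a^j\star(p^{jl}-p)\bigr)
\]
on their boundaries. Let $\cT$ be the set of $(x,\tau)$ for which all flags so formed lie in $\Omega$ and $p^{jl}_i\ne p_i$ for all $i,j,l$. It is open and nonempty. On $\cT$, each $x_{jl}$ is a submersion in $\tau$ for every fixed $x$. Let $\cT_0$ be the comeager subset of $\cT$ on which \eqref{eq:spanF} holds at $x$, \eqref{eq:spanG} holds at each $\theta_x(a^j)$, and all $x_{jl}$ lie in $X_0$.

On a small box $O\times T\subseteq\cT$ around a point of $\cT_0$, there is one continuous function $\Psi$ with
\[
F(x)=\Psi\bigl((F(x_{jl}(x,\tau)))_{j,l}\bigr)\quad\text{for }(x,\tau)\in\cT_0 .
\]
We take the box so small that the argument lies in the domain of $\Psi$ whenever all $x_{jl}$ lie in $X_0$. Let $X_1$ be the comeager set of $x\in O$ with $(x,\tau)\in\cT_0$ for generic $\tau\in T$.

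Suppose $x_n\in X_1$ and $x_n\to x_*\in O$. A generic $\tau\in T$ satisfies $(x_n,\tau)\in\cT_0$ for all $n$. By the submersion property it also satisfies $x_{jl}(x_*,\tau)\in X_0$ for all $j,l$. The displayed formula shows that $F(x_n)$ converges. So $F|_{X_1}$ extends continuously to $O$. Replace $F$ by this extension, shrink $\Omega$, and do the same for $G$. Now both are continuous, and $FG=0$ everywhere on $\Omega$.

\emph{Step 3: differentiability.} Say that $G$ has order $s$ if it lies locally in $L^2_aH^s_b$ on the projection of $\Omega$, where $H^s$ is the Sobolev space on $\R^m$. Define the order of $F$ using $L^2_pH^s_h$. Both have order $0$. We show that if $G$ has order $s$, then $F$ has order $s+\frac12$ after shrinking $\Omega$.

Take a tuple $(x^0,a^j)$ satisfying \eqref{eq:spanF}. Take a smooth weight $w\ge0$ that is positive at each $a^j$ and supported close to these points. For $x$ near $x^0$ put
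\[
A(x)=\int w(a)\,G(\theta_x(a))\,da .
\]
Its kernel contains $\ran F(x)$, with equality at $x^0$ and therefore near $x^0$. So $F=\Pi(A)$ there. Inserting a smooth cutoff gives $A(x)=\int K(a,h-a\star p)\,da$ near $x^0$, with $K\in L^2_aH^s_b$ bounded and compactly supported. Extend $A$ by this formula. Its Fourier transform in $h$ is
\[
\widehat A(p,\xi)=\int \widehat K(a,\xi)\,e^{-\mathrm{i}\langle\xi,\,a\star p\rangle}\,da .
\]
For $a$ and $p$ in bounded boxes, this operator is a tensor product of one-dimensional operators with kernels $e^{-\mathrm{i}\xi_i yz}$. Each has $L^2$ norm at most $C\min(1,|\xi_i|^{-1/2})$, by Cauchy--Schwarz and Plancherel. The product has norm at most $C'(1+|\xi|)^{-1/2}$. Hence $A\in L^2_pH^{s+1/2}_h$ for bounded $p$.

For smooth $\Lambda$ with $\Lambda(0)=0$ and $s'\ge0$, one has $\|\Lambda(f)\|_{H^{s'}}\le C\|f\|_{H^{s'}}$, with $C$ uniform over vector-valued $f$ of bounded supremum norm \cite[Lemma~A.9]{tao}. Extend $\Pi$ smoothly and apply this to $\Pi-\Pi(0)$ for each $p$. It follows that $F$ has order $s+\frac12$ near $x^0$.

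The same argument applies with $F$ and $G$ exchanged. After finitely many rounds, $G$ has order greater than $N+1+m/2$. By Sobolev embedding, $G(a,\cdot)$ is then $C^{N+1}$ for almost every $a$. By continuity, \eqref{eq:spanF} is an open condition, so we can choose all the $a^j$ among these slopes. Then $F(x)=\Pi(\sum_jG(a^j,h-a^j\star p))$ is $C^{N+1}$ on an open set. Shrink $\Omega$ accordingly.

\emph{Step 4: rationality.} Put $\widetilde F(\theta,p)=F(x_\theta(p))$. Let $W_l(\theta,p)$ be the span of the columns of $\partial_p^\nu\widetilde F$ over $|\nu|\le l$. Shrink $\Omega$ to a box $\Theta'\times P'$ on which $W_0,\dots,W_{N+1}$ have constant dimensions and each has a basis given by a fixed choice of columns. Then $W_l=W_{l+1}$ for some $l\le N$. The $p$-derivatives of a basis of $W_l$ lie in $W_l$, so $W_l$ does not depend on $p$. By \eqref{eq:spanG}, it contains $\ker G(\theta)$ for generic $\theta$. Differentiating $G\widetilde F=0$ in $p$ gives the opposite inclusion everywhere. Since the dimensions are constant,
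\[
W_l(\theta,p)=\ker G(\theta)\quad\text{on }\Omega .
\]

At fixed $x$, the chain rule shows that each $\partial_p^\nu\widetilde F$ is a polynomial in $a$ of degree at most $|\nu|$. If $E$ is our basis of $W_l$, then $G=\mathrm{Id}-E(E^\top E)^{-1}E^\top$. Thus each entry of $G(\theta_x(a))$ is, for each $x$, a quotient of polynomials in $a$ of degree at most $2N^2$.

Choose $p^0,\dots,p^q\in P'$ such that $p^0_i,\dots,p^q_i$ are affinely independent for each $i$. Then $\eta=a\star p^0+b$ and $\eta'=(a\star p^j+b)_{1\le j\le q}$ are linear coordinates on $\Theta$. Fixing either one confines $\theta$ to the tasks through a fixed point. So on a box, each entry $f(\eta,\eta')$ of $G$ is continuous and is rational of degree at most $2N^2$ in each argument separately.

Joint rationality follows by a classical argument (compare \cite{palais}). For each $\eta'$, the functions $\eta^\nu$ and $\eta^\nu f(\eta,\eta')$, $|\nu|\le2N^2$, are linearly dependent. Let $r$ be the largest dimension of their span as $\eta'$ varies. Choose $r$ of them, and points $\eta_1,\dots,\eta_r$, whose evaluation determinant is nonzero for some $\eta'$. Border this matrix with one more of the functions and a variable point $\eta$. The new determinant vanishes identically. Its cofactors along the variable row are polynomials in the values $f(\eta_j,\eta')$, so they are rational in $\eta'$, and they are not all zero. Expansion gives $Q_0+Q_1f=0$ with $Q_0,Q_1$ rational and not both zero. Hence $Q_1\ne0$, and $f$ is rational.

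Thus $G$ is rational on an open set. By \eqref{eq:spanF} with fixed slopes, so is $F$ after a last shrinking. The rational identity $FG=0$ holds on an open set of flags, and hence on all of $\cI$.
\end{proof}

Call a Baire measurable vector function $\alpha$ on an open set \emph{free} if no nonzero vector $\ell$ of polynomials satisfies $\langle\ell,\alpha\rangle=0$ on a nonmeager set. The next lemma separates any feature map into a polynomial part and a free part, and shows that free parts never cancel on flags.

\begin{lemma}[Free parts do not cancel]\label{lem:free}
(a) Let $u$ be Baire measurable. Every open set contains an open set on which $u=P_1\alpha$ generically, with $P_1$ a polynomial matrix and $\alpha$ free.

(b) Let $\alpha$ be free on $O\subseteq X$ and $\beta$ free on $O'\subseteq\Theta$. If a polynomial matrix $P(x,\theta)$ does not vanish identically on $\cI$, then $\alpha^\top P\beta\ne0$ for generic flags in $O\times O'$.
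\end{lemma}

\begin{proof}
(a) Among all presentations $u=P_1\alpha$ on open subsets, take one with the least number $r$ of components, allowing $r=0$ when $u$ vanishes. Suppose $\langle\ell,\alpha\rangle=0$ generically on a smaller open set, with $\ell_r\ne0$, say. Then the $r-1$ functions $\alpha_j/\ell_r$, $j<r$, give a shorter presentation there. So $\alpha$ is free.

(b) Otherwise $\alpha^\top P\beta=0$ generically on an open set of flags. Write $P=P_1(x)^\top P_2(\theta)$ with polynomial factors, and apply Lemma~\ref{lem:rigid} to $P_1\alpha$ and $P_2\beta$. We obtain $(F-\mathrm{Id})P_1\alpha=0$ on a nonmeager set. After clearing denominators, freeness gives $FP_1=P_1$. Likewise $GP_2=P_2$. Hence $P=P_1^\top FGP_2=0$ on $\cI$, a contradiction.
\end{proof}

Fix positive numbers $\omega_1,\dots,\omega_m$ that are linearly independent over $\mathbb Q$. For $\sigma\in\{\pm1\}^m$ and $n\ge1$ put
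\[
\delta_n(\sigma)=\bigl(0,\ (\sigma_i n^{-\omega_i})_{i\le m}\bigr)\in X .
\]
The \emph{cube} $(x,n)$ consists of the $2^m$ points $x+\delta_n(\sigma)$. If $(x,\theta)$ is a flag, then $x+\delta_n(\sigma)$ has decision vector $\sigma$. The \emph{pattern} of a real function $f$ on the cube is $\sigma\mapsto\sgn f(x+\delta_n(\sigma))$. A pattern is \emph{regular} if it is identically zero or a signed parity.

\begin{proposition}[Scores have parity patterns]\label{prop:normal}
Let $u:X\to\R^N$ and $v:\Theta\to\R^N$ be Baire measurable. For a generic flag $(x,\theta)$, the pattern of $\langle u(\cdot),v(\theta)\rangle$ on $(x,n)$ is regular for all large $n$.
\end{proposition}

\begin{proof}
It suffices to find, in each open set of flags, an open subset where the claim holds generically. Two applications of Lemma~\ref{lem:free}(a) give a subset on which $u=P_1\alpha$ and $v=P_2\beta$, with $\alpha$ and $\beta$ free. Put $P=P_1^\top P_2$. For a generic flag and large $n$, the point $x$ and all points of the cube lie in a comeager set on which $u=P_1\alpha$ and $\alpha$ is continuous. If $P=0$, the pattern is zero.

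Otherwise expand, at a flag and for $\tau\in\R^m$,
\[
P\bigl(x+(0,\tau),\theta\bigr)=\sum_\kappa \tau^\kappa P_\kappa(p,\theta).
\]
Among the exponents with $P_\kappa\ne0$, exactly one minimizes $\langle\omega,\kappa\rangle$. For this $\kappa$,
\begin{multline}
\langle u(x+\delta_n(\sigma)),v(\theta)\rangle\\
=\sigma^\kappa n^{-\langle\omega,\kappa\rangle}\bigl(\alpha(x)^\top P_\kappa\,\beta(\theta)+o(1)\bigr).
\label{eq:leading}
\end{multline}
By Lemma~\ref{lem:free}(b), the leading coefficient is generically nonzero. So the pattern is eventually $\pm\sigma^\kappa$.
\end{proof}

\section{The Parity Law}
Proposition~\ref{prop:normal} treats one weight vector per task. A learner chooses its weights after seeing the source, so we need one source that handles all weights together.

\begin{lemma}[One source for all weights]\label{lem:sample}
Let $u:X\to\R^N$ be Borel, and let $\cP$ be a set of regular patterns containing the zero pattern. Suppose that, for every Baire measurable $v$, the conclusion of Proposition~\ref{prop:normal} holds with ``in $\cP$'' in place of ``regular''. Let $C$ be comeager in an open set $O\subseteq X$.

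Then for a generic $\theta$ having a flag with $x\in O$, and every $\varepsilon>0$, there is a finitely supported random cube $(x,n)$ contained in $C$, with $t(x,\theta)=0$, such that for every $v\in\R^N$ the pattern of $\langle u,v\rangle$ lies in $\cP$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Call a cube \emph{good} for $v$ if the pattern lies in $\cP$, and \emph{bad} otherwise. Call $(\theta,v)$ exceptional if, for a nonmeager set of $p$, the cube $(x_\theta(p),n)$ is bad for $v$ for infinitely many $n$. The exceptional pairs form a Borel set. Choose a Baire measurable $v(\theta)$ that is exceptional whenever some vector is. The hypothesis and Kuratowski--Ulam show that a generic $\theta$ has no exceptional vector. Also, for generic flags with $x\in O$, the cube $(x,n)$ lies in $C$ for large $n$.

Fix a generic $\theta$ as in the statement, and let $\cZ$ be the set of cubes $(x,n)$ contained in $C$ with $t(x,\theta)=0$. Taking $p$ generic and $n$ large proves:
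\begin{quote}
$(*)$ For every finite set of vectors, some cube in $\cZ$ is good for all of them.
\end{quote}

Suppose the conclusion fails for $\varepsilon$, and let $Z\subseteq\cZ$ be finite and nonempty. By the finite minimax theorem, some distribution on vectors makes each cube of $Z$ bad with probability greater than $\varepsilon$. The set of vectors for which a given cube is bad is a Boolean combination of $2^{m+1}$ halfspaces of $\R^N$. These sets have bounded VC dimension. By the $\varepsilon$-net theorem \cite{haussler}, there are vectors $v^Z_1,\dots,v^Z_L$, with $L$ independent of $Z$, such that each cube of $Z$ is bad for one of them.

Take an ultrafilter on the finite sets $Z$ that contains $\{Z:z\in Z\}$ for every $z\in\cZ$. For each $l$ there are vectors $v_{l1},\dots,v_{lN}$ with the following property. For every $y\in\R^N$, the limit of $\sgn\langle y,v^Z_l\rangle$ is the first nonzero sign among the $\sgn\langle y,v_{lj}\rangle$, or zero if there is none. To find them, let $v_{l1}$ be the limit of the normalized vectors $v^Z_l$, leaving zero vectors unchanged. Then project the $v^Z_l$ onto $v_{l1}^\perp$ and repeat.

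By $(*)$, some cube $z$ is good for every $v_{lj}$. Each pattern in $\cP$ vanishes everywhere or nowhere, so each of the $L$ limiting patterns on $z$ lies in $\cP$. A cube has finitely many points. Hence there is a set $Z\ni z$ such that $z$ is good for all of $v^Z_1,\dots,v^Z_L$. This is a contradiction.
\end{proof}

\begin{theorem}[Parity law]\label{thm:parity}
Fix a learner $(k,\cG)$.

(a) On every source of type $(\theta,\pi)$, the tensor recoding $\phi_S=\bigotimes_{i\in S}(1,D_i)$ has $V^*_\Phi(S)\ge V^\oplus_\pi(S)$. The identity recoding has $V^*_\Phi(S)\ge V^{(1)}_\pi(S)$.

(b) Let $\Phi$ be any recoding. For a generic task $\theta$, every $\pi$ and every $\varepsilon>0$, there is a source of type $(\theta,\pi)$ on which, for all $S\subseteq[m]$,
\begin{equation}
I(D_S;Y)=I(\sigma_S;Y),\quad V^*_\Phi(S)\le V^\oplus_\pi(S)+\varepsilon .
\label{eq:upper}
\end{equation}
If $\Phi$ is componentwise, $V^\oplus_\pi$ can be replaced by $V^{(1)}_\pi$.
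\end{theorem}

\begin{proof}
(a) For $J\subseteq S$, the product $\pm\prod_{i\in J}t_i$ is a linear function of the tensor features, and its sign is the corresponding signed parity. If $|J|\le1$, it is an affine function of $D_S$.

(b) Let $u$ list the constant $1$ and all the maps $\phi_S$. Apply Lemma~\ref{lem:sample} with all regular patterns, $C=X$ and error $\varepsilon/k$. Draw $(\sigma,Y)$ from $\pi$, independently of the random cube $(x,n)$, and put $D=x+\delta_n(\sigma)$. This source has type $(\theta,\pi)$. The vector $\sigma_S$ is a function of $D_S$, and $D_S$ is a function of $\sigma_S$ and the independent cube. This gives the information identity.

Fix a rule for coalition $S$. With probability at least $1-\varepsilon$, all $k$ of its scores have regular patterns on the cube. Each unit then outputs a signed parity, the zero pattern giving the constant $-1$. The parity is on $S$, because the unit reads only $D_S$. Conditional on such a cube, the accuracy is at most $V^\oplus_\pi(S)$. This proves \eqref{eq:upper}.

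If $\Phi$ is componentwise, a score on the cube has the form $c_0+\sum_ic_i\sigma_i$. As two bits vary, its values at $(+,+)$ and $(-,-)$ have the same sum as its values at $(+,-)$ and $(-,+)$. So its pattern cannot be a parity involving both bits.
\end{proof}

Theorem~\ref{thm:parity} proves \eqref{eq:main} for each $\pi$. Once the tensor features are present, additional features do not improve the worst case for any coalition. For such a recoding, both parts apply to the same source and give
\begin{equation}
\Bigl|\Delta^*_\Phi(i\mid S)-\bigl[V^\oplus_\pi(S\cup\{i\})-V^\oplus_\pi(S)\bigr]\Bigr|\le\varepsilon
\end{equation}
in every context. The upper bound also holds in expectation for a recoding drawn at random from a countable set. To see this, concatenate finitely many outcomes carrying almost all of the probability.

\begin{corollary}[Capacity needed for exact restoration]\label{cor:capacity}
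Let $Y=f(\sigma)$, and allow $k$ units with an arbitrary combiner. Some recoding gives $V^*_\Phi([m])=1$ on all tasks and sources if and only if $f$ is a function of $k$ parities. Otherwise every recoding has worst-case accuracy at most $1-2^{-m}$.
\end{corollary}

\begin{proof}
If $f$ is such a function, use part (a). If it is not, use part (b) with $\sigma$ uniform.
\end{proof}

For example, the conjunction of $m$ decisions needs exactly $m$ units, since fewer parities cannot isolate a point of $\{\pm1\}^m$. No increase in feature dimension can replace even one of these units.

\section{Partial Restoration and Exact Inversion}
We now ask what is needed to undo a harmful recoding. Take $m=1$ and $Y=\sigma_1$, so that the affine learner is perfect on the original representation. The learner instead receives $\phi(D)$ for a Borel map $\phi:X\to\R^R$. This map may be a recoding followed by an attempted compensation.

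A \emph{semialgebraic learner} has $k$ units that threshold polynomials of degree at most $d$ in $\phi(D)$, and an arbitrary combiner. Every ReLU classifier of fixed architecture is contained in such a learner. We say that $\phi$ \emph{guarantees accuracy $c$ on} a set $C\subseteq X$ if one semialgebraic learner attains at least $c$ for every task and every source supported in $C$.

\begin{theorem}[All-or-nothing restoration]\label{thm:inverse}
The following are equivalent.
\begin{enumerate}
\item[(i)] The map $\phi$ guarantees some accuracy $c>\frac12$ on some nonmeager Borel set.
\item[(ii)] The map $\phi$ guarantees accuracy $1$ on some nonmeager Borel set.
\item[(iii)] Some semialgebraic map $\rho:\R^R\to X$ satisfies $\rho(\phi(x))=x$ on a nonmeager Borel set.
\end{enumerate}
If they fail, then for every semialgebraic learner and every $\varepsilon>0$, there are a task and a source with balanced target on which the accuracy is at most $\frac12+\varepsilon$.
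\end{theorem}

\begin{proof}
We use the Tarski--Seidenberg theorem: sets defined from semialgebraic sets by first-order formulas are semialgebraic \cite{bcr}. Under (iii), the set $\{(z,\theta):t(\rho(z),\theta)>0\}$ is semialgebraic. Its sections in $z$ belong to one semialgebraic learner, which gives (ii). Clearly (ii) implies (i).

Now assume that (iii) fails, and fix $k$ and $d$. Let $M(z)$ list the monomials in $z$ of degree at most $d$, and put $u=M\circ\phi$. We claim that, for every $v$, the patterns in Proposition~\ref{prop:normal} are generically constant for large $n$. In its proof, a nonconstant pattern requires $\kappa\ge1$ in \eqref{eq:leading}. Then $P=P_1^\top P_2$ is nonzero but vanishes on $\cI$. Choose a column $e(\theta)$ of $P_2$ with $P_1^\top e\ne0$, and define the polynomial
\[
Q(\theta;z)=\langle M(z),e(\theta)\rangle .
\]
For generic $x$ in an open set we have, as polynomials in $\theta$,
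\[
Q(\theta;\phi(x))=\alpha(x)^\top P_1(x)^\top e(\theta).
\]
This vanishes on the hyperplane $\{\theta:t(x,\theta)=0\}$. For generic $x$ it is not the zero polynomial, because some $\theta$-coefficient of $P_1^\top e$ is a nonzero polynomial vector and $\alpha$ is free.

Let $\Gamma$ be the set of pairs $(z,x)$ such that $Q(\cdot\,;z)$ is nonzero and vanishes on the hyperplane of $x$. It is semialgebraic. Distinct points have distinct hyperplanes, so each section $\Gamma_z$ has at most $\deg Q$ elements. Listing them in lexicographic order defines finitely many semialgebraic maps, which we extend by zero. Since $(\phi(x),x)\in\Gamma$ on a nonmeager set, one of these maps satisfies (iii). This contradiction proves the claim.

Let $C$ be any nonmeager Borel set. Apply Lemma~\ref{lem:sample} with the constant patterns and error $\varepsilon/k$, and put $D=x+\delta_n(Y)$ for an independent fair sign $Y$. With probability at least $1-\varepsilon$, a given rule assigns the same label to both points of the cube. Its accuracy is therefore at most $\frac12+\varepsilon$. So (i) fails, and the last assertion holds.
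\end{proof}

\section{Relation to Existing Lower Bounds}
Table~\ref{tab:position} compares the results with their closest predecessors. Sign-rank bounds concern finite domains and a dimension that grows with the input size. Here the class is fixed, the feature dimension is unrestricted, and the error remains constant. We know of no earlier bound with these three properties for a semialgebraic class, nor of an exact value such as \eqref{eq:main}. For $0$--$1$ loss, the lower bound in \cite{kamath} is roughly linear in the input length. Chornomaz, Moran and Waknine obtain further dimension bounds by topological methods \cite{chornomaz}.

\begin{table}[t]
\caption{Results on restricted realization.}
\label{tab:position}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}p{0.25\columnwidth}p{0.27\columnwidth}X@{}}
\toprule
Result & Recodings & Conclusion\\
\midrule
CFD stability \cite{cfd} & One given recoding & Sufficient condition for a small defect\\
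Threshold degree \cite{minsky,sherstov} & Polynomials of bounded degree & One unit makes an error\\
Sign-rank \cite{bmt,bunjuvekar} & All, below a dimension bound & One unit makes an error\\
Theorem~\ref{thm:parity} & All Borel, any finite dimension & Exact accuracy for $k$ units and all coalitions\\
Theorem~\ref{thm:inverse} & All Borel, any finite dimension & Criterion for local restoration\\
\bottomrule
\end{tabularx}
\end{table}

Several ideas in the proofs have earlier sources. That polynomials have parity patterns near a transversal crossing is familiar from the theory of fans in real algebraic geometry \cite{abr}. The passage from measurability to continuity in Step~2 follows J\'arai's approach to functional equations \cite{jarai}. Deriving rationality from derivatives along pencils of lines, as in Step~4, appears for smooth maps in Timorin's work on planarizations \cite{timorin}. What we add is the rigidity statement for measurable features of arbitrary dimension, and its conversion into a single source that constrains every rule of the learner.

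\section{Context and Capacity After Optimal Recoding}
Table~\ref{tab:battery} evaluates Theorem~\ref{thm:parity} for the affine learner and the four three-domain targets used in \cite{cfd}. Each entry is the best accuracy that a recoding can guarantee over all tasks and sources.

\begin{table}[t]
\caption{Exact worst-case accuracy of the full coalition, $m=3$.}
\label{tab:battery}
\centering
\small
\begin{tabular}{lccc}
\toprule
Target & Bayes & Componentwise & Joint\\
\midrule
Parity & $1$ & $1/2$ & $1$\\
Majority & $1$ & $2/3$ & $3/4$\\
OR & $1$ & $3/5$ & $7/10$\\
AND & $1$ & $3/5$ & $7/10$\\
\bottomrule
\end{tabular}
\end{table}

For the joint column, choose a term of the Fourier expansion of $f$ with probability proportional to its absolute coefficient, and output its sign. At every point this is correct with probability $\frac12+1/(2\|\widehat f\|_1)$. The norms are $1$, $2$ and $5/2$ for parity, majority and AND. The uniform law gives the matching upper bound for majority. For AND, put mass $3/10$ on the true point and $1/10$ on each other point.

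For the componentwise column, the lower bounds come from a fair coin for parity and a random bit $\sigma_i$ for majority. For AND, use a random bit with probability $3/5$ and the constant $-1$ otherwise. The matching laws are the uniform law, the uniform law on the six nonunanimous points, and the law with mass $2/5$ on the true point and $1/5$ on each of its neighbors. OR follows from AND by negation.

When each domain is a single bit, parity is the only one of these targets that defeats the affine learner \cite{cfd}. When each domain has an unknown boundary, it is the only one that a recoding repairs.

The whole contribution system can also collapse. Let $m=2$, let $\sigma$ be uniform, and let $Y$ be the conjunction. For the affine learner, $V^\oplus_\pi(S)=3/4$ for every $S$, and a constant rule attains this value. Hence every recoding has a source with
\begin{equation}
I(D_2;Y\mid D_1)=\tfrac12\text{ bit},\qquad \max_{i,S}|\Delta^*_\Phi(i\mid S)|\le\varepsilon .
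\end{equation}
Since $\|\widehat f\|_1=2$, the tensor recoding guarantees $3/4$ under every law of $\sigma$, so this value is exact. For even $m$, the inner product modulo two has all Fourier coefficients of magnitude $2^{-m/2}$. Its exact value is therefore $\frac12+2^{-m/2-1}$.

\section{Power Recoding With Unknown Exponent}
The experiment in \cite{cfd} applies the map $g_\gamma(x)=\sgn(x)|x|^\gamma$ to each coordinate, with $\gamma=3$, and restores accuracy by applying the known inverse. We show that no fixed compensator can take the place of that knowledge.

\begin{corollary}[No universal compensator]\label{cor:power}
Let $m=1$ and let $\psi:X\to\R^R$ be Borel. For all but countably many $\gamma>0$, the following holds. For every semialgebraic learner and every $\varepsilon>0$, there is a source with $I(g_\gamma(D);Y)=1$ bit on which an affine rule is perfect from $D$, while the learner has accuracy at most $\frac12+\varepsilon$ from $\psi(g_\gamma(D))$.
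\end{corollary}

\begin{proof}
By Theorem~\ref{thm:inverse}, it suffices to show that $\psi\circ g_\gamma$ satisfies (iii) for only countably many $\gamma$. For each such $\gamma$, there is a ball with rational center and radius, avoiding $z_1=0$, on which $|z_1|^{1/\gamma}$ is generically a semialgebraic function of $\psi(z)$. If there were uncountably many, then some $\gamma_0,\dots,\gamma_R$ would share a ball and have reciprocals linearly independent over $\mathbb Q$.

The points $(|z_1|^{1/\gamma_j})_{j=0}^R$ would then lie generically in the image of a semialgebraic map $\R^R\to\R^{R+1}$. This image has dimension at most $R$, so a nonzero polynomial vanishes on it \cite{bcr}. By continuity, we would obtain a linear relation among distinct real powers of $|z_1|$ on an interval, which is impossible.
\end{proof}

The exceptional set can be infinite. If $\psi$ is the identity, it contains every rational exponent. Outside the exceptional set, the bijection reduces the contribution $\Delta^*(1\mid\varnothing)$ from $\frac12$ to at most $\varepsilon$, even after compensation.

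\section{Discussion and Conclusion}
Restoration by recoding has an exact limit. For targets formed from affine decisions, one threshold unit is worth one parity after the best joint recoding, and one decision after the best componentwise recoding. A harmful recoding can be undone by a semialgebraic learner exactly, on a nonmeager set, or it leaves every such learner at chance in the worst case. These statements supply the necessary conditions that complement the stability bound of \cite{cfd}.

The results are worst-case statements. The hard sources are finite, but their margins depend on the recoding and we give no rate. Small margins are unavoidable, since a fine grid of indicator features handles every bounded source with a fixed margin. The proof uses Borel measurability on a continuum, so it gives no bound for finite sign matrices. It also does not cover a recoding drawn with a continuous random seed that is hidden from the source. Quantitative bounds in terms of dimension and margin would be the natural next step.

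\end{document}
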